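# Speed of Stochastic CART Model Search Without Canonical Paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ispány and Krasznahorkay (2006) gave explicit mixing time bounds for two Metropolis-Hastings chains on decision trees. Their argument for the prune-and-grow chain depends on a system of canonical paths which is not constructed. We replace the paths by one induction on the size of the tree. This yields an elementary, complete proof of both bounds, with better constants.

**Zusammenfassung:** Wir beweisen die Schranken von Ispány und Krasznahorkay (2006) für die Mischzeit der stochastischen CART-Suche mit besseren Konstanten. An die Stelle der kanonischen Pfade tritt eine Induktion über die Baumgröße.

**Keywords:** Decision Trees, MCMC Methods, Poincaré Inequality.

## 1 Introduction

The CART method of Breiman et al. (1984) builds a decision tree greedily, and Chipman et al. (1998) proposed a Markov chain search in its place. Ispány and Krasznahorkay (2006) studied such a search among trees with $\ell$ internal nodes. One Metropolis-Hastings (MH) chain changes the shape of the tree, and another changes its splits. Their main result, Theorem 2 of that paper, bounds the mixing time of the first chain by

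$$\tau_T(\varepsilon)\le e^{2C_R}\ell^3\,(\ell\log 4+\log\varepsilon^{-1}+C_R),\tag{1}$$

where $C_R$ is the range of the risk function.

Their argument needs a path of length at most $\ell-1$ between any two trees, such that no edge carries more paths than there are trees. This routing problem contains the whole difficulty, and it is not solved there. The bound on the load is attributed to a cut inequality which is checked for only one cut, and cut inequalities do not in general supply such paths. We know of no later work that completes the argument.

We prove (1) with no routing and no estimate of cuts. Splitting the tree at its root reduces the problem to the Cauchy-Schwarz inequality and two numerical estimates. The proof takes more space than their printed calculation, which assumes the paths. The only substantial result it quotes is the standard eigenvalue bound for a reversible chain.

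Two ideas come from earlier work. The weights of Lemma 1 describe the coupling of uniform trees of consecutive sizes found by Luczak and Winkler (2004). Caraceni and Stauffer (2020) made this coupling explicit and, building on Movassagh and Shor (2016), used it to construct paths for related chains on plane trees. Caraceni et al. (2024) found the decay exponent of its second moment, which is $c_{n-1}r_n$ in the notation below; we need an explicit bound for every $n$. The second idea, inductive splitting of the variance into parts within and between blocks, is classical, see Jerrum et al. (2004). Alev et al. (2026) combine it with flows for the flip chain on triangulations.

Section 2 contains the facts on binary trees, and Section 3 recalls the two chains. Section 4 reduces mixing time to a variance inequality. The induction and the main theorems are in Section 5, and Section 6 concludes.

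## 2 Binary Trees

Let $\mathcal T_n$ be the set of ordered binary trees with $n$ internal nodes and $n+1$ leaves. For $n\ge1$ such a tree is a pair $(A,B)\in\mathcal T_a\times\mathcal T_b$ of left and right subtrees, where $a+b=n-1$. We write $U\prec T$ if $T$ arises from $U$ by giving two sons to a leaf. Put

$$u_n:=4^{-n}\binom{2n}{n},\qquad c_n:=|\mathcal T_n|=\frac{4^nu_n}{n+1},\qquad g_n:=n(n+1)c_n .$$

For $a,b\ge0$ with $n=a+b+1\ge2$ define the weight

$$w(a,b):=\frac{(a+3b+2)\,g_a\,c_b}{(n-1)\,g_n}.$$

Note that $w(0,b)=0$.

**Lemma 1** (Caraceni and Stauffer, 2020). *For $n\ge2$,*

$$\begin{aligned}
w(a,b)+w(b,a)&=c_ac_b/c_n &&\text{if } a+b=n-1,\\
w(a+1,b)+w(b+1,a)&=c_ac_b/c_{n-1} &&\text{if } a+b=n-2.
\end{aligned}$$

*Proof.* Put $s=a+b$. Since $g_{j+1}=2(j+1)(2j+1)c_j$, the claims are the polynomial identities

$$\begin{aligned}
a(a+1)(a+3b+2)+b(b+1)(b+3a+2)&=s(s+1)(s+2),\\
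(a+1)(2a+1)(a+3b+3)+(b+1)(2b+1)(b+3a+3)&=(s+1)(s+2)(2s+3).\qquad\square
\end{aligned}$$

From now on $\sum_a$ runs over $1\le a\le n-1$, and $b$ stands for $n-1-a$. The cost of comparing averages over $\mathcal T_n$ and $\mathcal T_{n-1}$ will be the positive number $r_n$ given by

$$r_1:=1,\qquad r_n:=2\sum_a w(a,b)^2\,\frac{r_a}{c_b}\quad(n\ge2).\tag{2}$$

**Lemma 2.** *For all $n\ge1$ we have $r_n\le3(n+1)4^{-n}$.*

*Proof.* With $z_n:=4^{-n}g_n^2r_n$, recursion (2) reads

$$(n-1)^2z_n=\sum_a\big((a-1)+3(b+1)\big)^2\,z_a\,\frac{2c_b}{4^{b+1}}.$$

Take the formal series $Z=\sum_{j\ge1}z_jt^{j-1}$ and $H=\sqrt{1-t}=1-\sum_{j\ge0}2c_j(t/4)^{j+1}$, and let $\vartheta=t\,d/dt$. The recursion says that $H\,\vartheta^2Z+6\,\vartheta H\,\vartheta Z+9Z\,\vartheta^2H=0$. Multiplying by $H^3$ gives

$$(1-t)^2\,\vartheta^2Z-3t(1-t)\,\vartheta Z-\tfrac94t(2-t)Z=0 .$$

The coefficient of $t^n$ yields, with $z_0=0$,

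$$n^2z_{n+1}=(2n^2-n+\tfrac72)z_n-(n-\tfrac12)^2z_{n-1}.$$

Let $\eta_n:=4^nr_n/(n+1)$ and $e_n:=\eta_{n+1}-\eta_n$ for $n\ge1$, and put $e_0:=0$. Substituting $z_n=n^2(n+1)u_n^2\eta_n$ and using $u_j=(1-\frac1{2j})u_{j-1}$, we get

$$(n+2)(2n+1)^2e_n=4n(n-1)^2e_{n-1}-3(n-4)\eta_n,\qquad n\ge1.\tag{3}$$

From $\eta_1=2$ we obtain $\eta_2=8/3$, $\eta_3=2.88$, $e_3=472/6125<0.078$ and $e_4=8e_3/27<0.024$. Thus $\eta_n$ increases up to $\eta_5\in(2.88,3)$, and $847e_5=320e_4-3\eta_5<0$. By (3) all later increments are negative too. Hence $\eta_n<3$ for every $n$. $\square$

**Lemma 3.** *Let $n\ge2$ and $s_a:=c_nr_a/(2c_b)$. Then*

$$\sum_a\frac{s_a}{n^2-a^2}\le\frac32,\qquad\quad\sum_a\frac{s_a}{n^2-\frac38a^2}\le1 .$$

*Proof.* Put $x=(a+1)/(n+1)$ and $y=1-x=(b+1)/(n+1)$. The sequence $(j+1)u_j^2$ decreases, because $(j+2)(2j+1)^2\le4(j+1)^3$. So $u_n/u_b\le\sqrt y$, and Lemma 2 gives

$$s_a\le\frac{6(a+1)(b+1)}{n+1}\,\frac{u_n}{u_b}\le6(n+1)\,xy\sqrt y .$$

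We have $n^2-a^2=(b+1)(n+a)\ge(n+1)y\,(n-1)(1+x)$ and $x\sqrt y=\sqrt x\sqrt{xy}\le(1+x)/4$. Hence each of the $n-1$ terms of the first sum is at most $3/(2(n-1))$.

For the second sum use $a/n\le x$ and

$$\sqrt y\le1-\frac x2-\frac{x^2}8\le\Big(1-\frac x3\Big)\Big(1-\frac{3x^2}8\Big),$$

where the last two expressions differ by $x(1+3y^2)/24$. The sum is therefore at most

$$\frac{6}{n^2(n+1)}\sum_a(a+1)(b+1)\Big(1-\frac x3\Big).$$

The weights $(a+1)(b+1)$ add up to $n(n-1)(n+4)/6$. The weighted mean of $x$ is at least $1/2$, since by symmetry it would equal $1/2$ if the term $a=0$ were included. We arrive at the bound

$$\frac{5(n-1)(n+4)}{6n(n+1)}=1-\frac{(n-4)(n-5)}{6n(n+1)}\le1.\qquad\square$$

## 3 Metropolis-Hastings Chains on Decision Trees

Each chain lives on a finite set $\Omega$ with a risk function $R$, which may be any real function. Its stationary distribution is $\pi\propto e^{-R}$, and $C_R:=\max R-\min R$. It stays in place with probability $1/2$. Otherwise it proposes a uniformly chosen accessible state and applies the MH acceptance rule. The transition kernel $K$ is reversible.

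For the first chain $\Omega=\mathcal T_\ell$, $\ell\ge2$. Distinct trees are accessible, $T\leftrightarrow T'$, if $U\prec T$ and $U\prec T'$ for some $U$. This $U$ is unique, as its internal nodes are those common to $T$ and $T'$. Let $p(T)$ be the set of pairs of sibling leaves of $T$. These pairs are disjoint, so $|p(T)|\le(\ell+1)/2$. There are $|p(T)|(\ell-1)$ trees accessible from $T$, and so for $T\leftrightarrow T'$

$$\pi(T)K(T,T')=\frac1{2(\ell-1)}\min\Big\{\frac{\pi(T)}{|p(T)|},\frac{\pi(T')}{|p(T')|}\Big\}\ge\frac{\min\pi}{\ell^2-1}.\tag{4}$$

For the second chain the tree is fixed, and each internal node carries one of $k\ge2$ splits. Thus $\Omega=\{1,\dots,k\}^\ell$, and $S\leftrightarrow S'$ if the two configurations differ at exactly one node. In that case

$$\pi(S)K(S,S')=\frac{\min\{\pi(S),\pi(S')\}}{2\ell(k-1)}.\tag{5}$$

The omitted cases, $\ell=1$ for the first chain and $k=1$ for the second, have a single state.

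## 4 Mixing Time and Variance

Let $\Delta_x(t)$ be the total variation distance from $\pi$ after $t$ steps started at $x$. For $0<\varepsilon<1$ the mixing time $\tau_x(\varepsilon)$ is the least $t$ such that $\Delta_x(t')\le\varepsilon$ for all $t'\ge t$.

For a real function $f$ on a finite set $\Omega$, with arithmetic mean $\bar f$, put

$$V(f):=\sum_{x\in\Omega}(f(x)-\bar f)^2=\frac1{|\Omega|}\sum_{\{x,y\}\subseteq\Omega}(f(x)-f(y))^2.\tag{6}$$

On a product of two sets we have the well-known inequality

$$V(f)\le\sum_yV(f(\cdot,y))+\sum_xV(f(x,\cdot)).\tag{7}$$

Indeed, the averages $P_1,P_2$ over the two coordinates are commuting orthogonal projections. So $(I-P_1)+(I-P_2)-(I-P_1P_2)=(I-P_1)(I-P_2)$ is positive semidefinite.

The next theorem is standard. Sums over $x\leftrightarrow y$ count each unordered pair once.

**Theorem 1.** *Let $K$ be reversible with respect to $\pi\propto e^{-R}$, with $K(x,x)\ge1/2$ for all $x$. Let $\gamma,d>0$ and $\gamma d\ge2$. Suppose that $\pi(x)K(x,y)\ge(\min\pi)/d$ whenever $x\leftrightarrow y$, and that*

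$$V(f)\le\gamma\sum_{x\leftrightarrow y}(f(x)-f(y))^2\qquad\text{for all } f.$$

*Then $\tau_x(\varepsilon)\le e^{C_R}\gamma d\,\big(\tfrac12\log|\Omega|+\log\varepsilon^{-1}+\tfrac12C_R\big)$ for all $x$.*

*Proof.* With $M:=e^{C_R}\gamma d$ we have

$$\operatorname{Var}_\pi f\le(\max\pi)V(f)\le M\sum_{\{x,y\}}\pi(x)K(x,y)(f(x)-f(y))^2 .$$

So $K$ is irreducible and its second eigenvalue is at most $1-1/M$. All eigenvalues are nonnegative, because $K(x,x)\ge1/2$.

For an irreducible reversible chain, $\Delta_x(t)\le\frac12\pi(x)^{-1/2}\beta^t$, where $\beta$ is the second largest modulus of an eigenvalue (Diaconis and Stroock, 1991, Proposition 3). Here $\beta\le e^{-1/M}$ and $e^{1/M}<2$. Hence $\Delta_x(t)\le\varepsilon$ for all $t\ge\lfloor M\log(\varepsilon^{-1}\pi(x)^{-1/2})\rfloor$. Finally, $\pi(x)^{-1}\le e^{C_R}|\Omega|$. $\square$

## 5 Speed of the Two Chains

We treat pruning and growing as separate steps, so we consider functions $f$ on $\mathcal T_n\cup\mathcal T_{n-1}$. Let $V(f)$ be the quantity (6) for the restriction of $f$ to $\mathcal T_n$. Let $\delta(f)$ be the mean of $f$ on $\mathcal T_n$ minus its mean on $\mathcal T_{n-1}$. Put

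$$E(f):=\sum_{T\in\mathcal T_n}\ \sum_{U\prec T}(f(T)-f(U))^2,\qquad Y(f):=\frac{\delta(f)^2}{r_n}.$$

**Proposition.** *For every $n\ge1$ and every $f:\mathcal T_n\cup\mathcal T_{n-1}\to\mathbb R$,*

$$Y(f)\le E(f)\qquad\text{and}\qquad V(f)\le n^2\big(E(f)-\tfrac58Y(f)\big).$$

*In particular, $V(f)\le n^2E(f)$.*

*Proof.* For $n=1$ we have $Y=E$ and $V=0$. Let $n\ge2$, and assume both inequalities for smaller sizes.

The quadratic forms $V,E,Y$ are invariant under left-right reflection of trees. Each is therefore the sum of its values at the even and odd parts of $f$. So we may assume that $f$ is even or odd under reflection.

*Splitting at the root.* For $1\le a\le n-1$ and $B\in\mathcal T_b$, let $f_B:=f(\cdot,B)$, a function on $\mathcal T_a\cup\mathcal T_{a-1}$. Two trees $U\prec T$ differ either in the left or in the right subtree, and reflection exchanges these cases. Hence

$$E(f)=2\sum_a\sum_{B\in\mathcal T_b}E(f_B).$$

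Put $X_a:=2\sum_{B\in\mathcal T_b}Y(f_B)$ and $X:=\sum_aX_a$. By induction, $X\le E(f)$.

Let $m(i,j)$ be the mean of $f$ on the block $\mathcal T_i\times\mathcal T_j$, and let $d_a:=m(a,b)-m(a-1,b)$. Since $d_a$ is the average of $\delta(f_B)$ over $B\in\mathcal T_b$,

$$2c_b\,d_a^2/r_a\le X_a.\tag{8}$$

*The first inequality.* If $f$ is odd, then $\delta(f)=0$. If $f$ is even, then $m(i,j)=m(j,i)$. By Lemma 1 its means on $\mathcal T_n$ and $\mathcal T_{n-1}$ are then $2\sum_aw(a,b)m(a,b)$ and $2\sum_aw(a,b)m(a-1,b)$. Thus $\delta(f)=2\sum_aw(a,b)d_a$, and Cauchy-Schwarz with (2) and (8) gives $\delta(f)^2\le r_nX$. In both cases

$$Y(f)\le X\le E(f).\tag{9}$$

*Variance within blocks.* Write $V(f)=V_1+V_2$. Here $V_1$ is the sum of the quantities (6) over the blocks of $\mathcal T_n$, and $V_2$ is $c_n$ times the variance of the block mean of a uniform tree in $\mathcal T_n$. By induction, and since $E(f_B)\ge Y(f_B)$,

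$$V(f_B)\le n^2\big(E(f_B)-Y(f_B)\big)+\tfrac38a^2Y(f_B).$$

Apply (7) to every block and use reflection again. A factor $\mathcal T_0$ contributes nothing, so

$$V_1\le2\sum_a\sum_{B\in\mathcal T_b}V(f_B)\le n^2\big(E(f)-X\big)+\tfrac38\sum_aa^2X_a.\tag{10}$$

*Variance between blocks.* Put $L:=\sum_a|d_a|$. All block means occur in the sequence

$$m(0,n-1),\ m(0,n-2),\ m(1,n-2),\ m(1,n-3),\ \dots,\ m(n-2,0),\ m(n-1,0).$$

Its steps have absolute values $|d_1|,\dots,|d_{n-1}|$, each taken twice, so its range is at most $2L$. If $f$ is even, the sequence is a palindrome and its range is at most $L$. A variance is at most a quarter of the squared range. Thus $V_2\le c_nL^2$ for odd $f$, and $V_2\le c_nL^2/4$ for even $f$.

By (8) we have $c_nd_a^2\le s_aX_a$. Cauchy-Schwarz then gives, for any positive numbers $\omega_a$,

$$c_nL^2\le\Big(\sum_a\frac{s_a}{\omega_a}\Big)\Big(\sum_a\omega_aX_a\Big).$$

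If $f$ is odd, take $\omega_a=n^2-\frac38a^2$. Lemma 3 gives $V_2\le\sum_a(n^2-\frac38a^2)X_a$. Adding (10), we get $V(f)\le n^2E(f)$. This is the claim, because $Y(f)=0$.

If $f$ is even, take $\omega_a=n^2-a^2$. Lemma 3 gives $V_2\le\frac38\sum_a(n^2-a^2)X_a$. Adding (10), we get $V(f)\le n^2(E(f)-\frac58X)$, and the claim follows from (9). $\square$

**Theorem 2.** *For every starting tree $T\in\mathcal T_\ell$, the first chain satisfies*

$$\tau_T(\varepsilon)\le e^{C_R}(\ell^3-\ell)\big(\ell\log2+\log\varepsilon^{-1}+\tfrac12C_R\big).$$

**Remark.** Each factor is at most the corresponding factor of (1). So (1) follows for every $\ell$, every risk function and every $\varepsilon\in(0,1)$.

*Proof.* Let $f$ be a function on $\mathcal T_\ell$. For $U\in\mathcal T_{\ell-1}$ define $f(U)$ as the mean of $f$ over the $\ell$ trees $T$ with $U\prec T$. Every accessible pair lies in exactly one of these families. The Proposition, followed by (6) for each family, gives

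$$V(f)\le\ell^2E(f)=\ell\sum_{T\leftrightarrow T'}(f(T)-f(T'))^2 .$$

By (4), Theorem 1 applies with $\gamma=\ell$ and $d=\ell^2-1$. It remains to use $c_\ell\le4^\ell$. $\square$

**Example.** For $\ell=30$, $\varepsilon=10^{-4}$ and $C_R=1/2$, Theorem 2 gives fewer than $1.35\times10^6$ steps, while (1) gives about $3.8\times10^6$.

For the second chain, Theorem 3 of Ispány and Krasznahorkay (2006) gives the bound $2e^{2C_R}\ell^2(\ell\log k+\log\varepsilon^{-1}+C_R)$. The usual argument for product spaces saves a factor $\ell$.

**Theorem 3.** *For every starting configuration $S$, the second chain satisfies*

$$\tau_S(\varepsilon)\le2e^{C_R}\ell\,\big(\tfrac12\ell\log k+\log\varepsilon^{-1}+\tfrac12C_R\big).$$

*Proof.* Iterating (7) over the $\ell$ coordinates and applying (6) gives $V(f)\le k^{-1}\sum_{S\leftrightarrow S'}(f(S)-f(S'))^2$. By (5), Theorem 1 applies with $\gamma=1/(k-1)$ and $d=2\ell(k-1)$. $\square$

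## 6 Conclusions

Both bounds of Ispány and Krasznahorkay (2006) hold, and neither requires canonical paths. For the prune-and-grow chain, the blocks defined by the root lie along a line, so it is enough to compare the means of neighbouring blocks. The distinction between even and odd functions and the second sum in Lemma 3 serve only to reach the constant in (1). We have not decided whether the system of paths asserted in the original paper exists.
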